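\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hb}{\hat\beta}
\newcommand{\hbm}{\hat\beta_{\setminus M}}
\newcommand{\tb}[1]{\tilde\beta^{(#1)}_{\setminus M}}
\newcommand{\LM}{L_{\setminus M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\GED}{GED}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
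\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\newtheorem*{assPC}{Assumption PC}

\title{The Computational Price of Verifying\\ Certified Data Removal in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension is proportional to the sample size $n$, Newton-based unlearning is certified only
on a high-probability set of datasets. We study what is lost if the data holder must be able to
confirm, in polynomial time, that their dataset belongs to this set.

The quantity to be bounded is the largest error of $t$ Newton steps over all requests to delete $m$
records. For $m=n^\alpha$ with $1/4<\alpha<1/2$, we give a polynomial-time test that Gaussian data
pass with high probability and that proves the bound $n^{1/4}(m^2/n)^{2^{t-1}}$, up to logarithms.
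Under the planted clique conjecture, no polynomial-time test improves this by any power of $n$ for
ridge logistic regression, although the true error is polynomially smaller.

It follows that $t\ge2$ steps give verifiable and accurate removal up to the exact exponent
$\alpha=1/2-3/2^{t+2}$, and that no choice of additive noise does better. For $5/16<\alpha<1/3$, two
Newton steps suffice for every request, but an efficiently verifiable guarantee needs three.
\end{abstract}

\section{Introduction}

A service that trains on personal records may later have to erase some of them from its model.
Certified removal \citep{guo2020,sekhari2021} does this without retraining. It corrects the model by
Newton steps and adds enough noise to mask the remaining distance to the retrained model. The noise
level has to cover the worst request that the service promises to honor.

\citet{zou2025} carried this approach to generalized linear models whose dimension $p$ is
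proportional to $n$. Bounds that hold for all datasets are too large in that regime, so they ask for
the certificate only on a set of datasets of probability $1-\phi$. Later high-dimensional work
adopts the same relaxation \citep{pandey2025,shang2026}. A data holder, however, has one dataset,
and the definition does not say how to tell whether it is a good one. The difficulty appears in
Section 5.2 of \citet{zou2025}. There the correct noise level is a maximum over $\binom nm$
requests, and the authors extrapolate from a random sample because enumeration is infeasible. This
leads to the question:

\begin{center}
\textbf{How much can be removed if the certificate has to be checkable in polynomial time?}
\end{center}

We answer it for the perturbed Newton estimator with any fixed number of steps. The lower bounds
assume the planted clique conjecture, and the upper bounds are unconditional.

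\begin{enumerate}
\item We give one test, running in time $O(n^5)$, that bounds the Newton error for all requests and
all numbers of steps at once. Its conclusion is valid for every dataset that passes. On Gaussian
data it already improves the known probabilistic guarantees. For two steps it raises the number of
removable records from $n^{1/7}$ to $n^{5/16}$.

\item We prove that this test is optimal among polynomial-time algorithms, up to a factor
$n^{o(1)}$. The proof constructs datasets that cannot be efficiently distinguished from genuine
logistic samples, and that contain a request on which the Newton error nearly attains our bound.

\item We deduce the exact exponent of the number of verifiably removable records.
\begin{enumerate}
\item Laplace noise attains it, and no other data-independent additive noise exceeds it.
\item It is strictly smaller than the exponent attainable without verification.
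\end{enumerate}
\end{enumerate}

\section{Our framework}

\subsection{Perturbed Newton steps and probabilistic certificates}

Let $\cD=\{(y_i,x_i)\}_{i\in[n]}$ with $x_i\in\RR^p$, and let $X$ have rows $x_i^\top$. For a
request $M\subset[n]$, let $\hbm$ minimize
\[
\LM(\beta)=\sum_{i\notin M}\ell(y_i|x_i^\top\beta)+\frac\lambda2\|\beta\|_2^2 ,
\]
and write $\hb$ for the case $M=\emptyset$. The Newton iterates and their errors are
\[
\tb0=\hb,\qquad
\tb{s+1}=\tb s-\nabla^2\LM(\tb s)^{-1}\nabla\LM(\tb s),\qquad
\Delta_{t,M}=\hbm-\tb t .
\]
The main object of this paper is the \emph{radius}
\[
r_t(\cD,m)=\max_{|M|\le m}\|\Delta_{t,M}\|_2 .
\]
The released model is $\tb t+b$, where $b$ is independent of $\cD$ and has law $\pi$. Fix
$\epsilon>0$. The shifts that $\pi$ conceals form the set
\[
\cE_\pi=\{v\in\RR^p:\ e^{-\epsilon}\pi(T)\le\pi(T+v)\le e^{\epsilon}\pi(T)\text{ for all Borel }T\}.
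\]
For this estimator, the two criteria of \citet{zou2025} read as follows.

\begin{definition}[PAR and GED]
A dataset is \emph{safe} if $\Delta_{t,M}\in\cE_\pi$ for all $|M|\le m$. The release is
$(\phi,\epsilon)$-PAR (probabilistically certified approximate removal) if $\cD$ is safe with
probability at least $1-\phi$. With $(y_0,x_0)$ a fresh observation, its generalization error
divergence over all requests is
\[
\GED=\max_{|M|\le m}\EE\Big[\big|\ell(y_0|x_0^\top\hbm)-\ell(y_0|x_0^\top(\tb t+b))\big|\ \Big|\ \cD\Big].
\]
\end{definition}

For Laplace noise with density proportional to $e^{-\epsilon\|b\|_2/r}$, a dataset is safe if and
only if $r_t(\cD,m)\le r$ \citep[Lemma 3.3]{zou2025}. Choosing the noise level therefore amounts to
bounding the radius.

\subsection{Verifiable certificates}

\begin{definition}[Verifiable PAR]
A \emph{verifier} for a property of datasets is a randomized polynomial-time algorithm that accepts
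each dataset lacking the property with probability at most $1/n$. Its \emph{power} is the
probability that it accepts a sample from the statistical model. The release is \emph{verifiably}
$(\phi,\epsilon)$-PAR if safety has a verifier of power at least $1-\phi$.
\end{definition}

The statistical model affects only how often a verifier accepts. An acceptance can be trusted whether
or not the model is correct. As is customary in reductions to Gaussian problems \citep{brennan2018},
real arithmetic and draws from explicit one-dimensional densities have unit cost. See \citet{ma2015}
for discretization.

\begin{remark}
Verification concerns a promise made before any request arrives. Once $M$ is known, one can compute
the gradient residual and keep optimizing if it is too large \citep{guo2020,shang2026}. Our lower
bounds do not restrict that procedure. They restrict the ability to guarantee that $t$ steps will
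be enough for every request.
\end{remark}

\subsection{Notations}

Products, powers, absolute values and inequalities of vectors are entrywise. Index sets used as
subscripts select entries, rows or blocks, and $\one_K$ is the indicator vector of $K$. For a matrix
$A$, $\|A\|$ is the operator norm and $\diag A$ is the diagonal part. We write
$\ell_i(z)=\ell(y_i|z)$ and use dots for derivatives in $z$. The positive constants $c,C$ may change
from line to line and never depend on $n$, $p$, $m$ or $M$. All exponents of $n$ that serve as
parameters are rational. An event has \emph{overwhelming probability} if it fails with probability
$O(n^{-D})$ for every fixed $D$.

\section{Our contributions}

\subsection{Main assumptions}

\begin{assA}
The parameter $\lambda>0$ is fixed. For every $y$, the loss $\ell(y|\cdot)$ is convex and $C^4$, and
its derivatives of orders one to four are bounded in absolute value by $C_\ell$.
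\end{assA}

\begin{assB}
The records are i.i.d., $x_i\sim\cN(0,\Sigma)$ with $\|\Sigma\|\le C_X/p$, and
$n/p\to\gamma_0\in(0,\infty)$. We set $C_0=(\sqrt{\gamma_0}+3)\sqrt{C_X}$.
\end{assB}

The law of $y_i$ given $x_i$ is unrestricted. Our lower bounds hold in the following special case,
which is the kind of model simulated by \citet{zou2025}.

\begin{example}[Logistic model]
Here $\Sigma=I/p$, $y_i\in\{-1,1\}$, $\PP(y_i=1|x_i)=1/(1+e^{-x_i^\top\beta^*})$ and
$\ell(y|z)=\log(1+e^{-yz})$. The signal $\beta^*$ is any sequence of vectors computable in
polynomial time.
\end{example}

Let $\mathbb G(n)$ be a uniformly random graph on $[n]$. Let $\mathbb G(n,k)$ be such a graph with
all edges added inside a uniformly random set of $k$ vertices. We use the planted clique conjecture
in the form of \citet{brennan2018}.

\begin{assPC}
Let $k=\lceil n^\kappa\rceil$ with $\kappa<1/2$ fixed. For every randomized polynomial-time
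algorithm, the probabilities of accepting $\mathbb G(n)$ and $\mathbb G(n,k)$ differ by $o(1)$.
\end{assPC}

\subsection{Main theorems and their implications}

We address two questions.
\begin{enumerate}
\item[$\mathcal Q_1$:] What is the smallest bound on $r_t(\cD,m)$ that can be verified on typical data?
\item[$\mathcal Q_2$:] For which $m$ can $t$ steps be verifiably PAR with vanishing GED?
\end{enumerate}

Our test uses only the full-data fit. Let $\hat z=X\hb$ and
\[
g_j=\dot\ell_j(\hat z_j),\qquad d_j=\ddot\ell_j(\hat z_j),\qquad q_j=\tfrac12\dddot\ell_j(\hat z_j),
\qquad G=\lambda I+\sum_jd_jx_jx_j^\top .
\]
Set $P=XG^{-1}X^\top$ and $N=P-\diag P$.

\begin{definition}[Regular dataset]
For $0<\theta<1$, a dataset is \emph{$\theta$-regular} if $\|X\|\le C_0$ and
\begin{align}
|N_{ij}|&\le\theta &&\text{for all }i,j,\tag{T1}\label{T1}\\
\Big|\sum_jq_jN_{ji_1}N_{ji_2}N_{ji_3}\Big|&\le\theta^2&&\text{whenever }i_1\notin\{i_2,i_3\},\tag{T2}\label{T2}\\
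\Big|\sum_jN_{ji_1}N_{ji_2}N_{ji_3}N_{ji_4}\Big|&\le\theta^3&&\text{whenever }i_1\notin\{i_2,i_3,i_4\}.\tag{T3}\label{T3}
\end{align}
\end{definition}

\begin{theorem}[A verifier]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption A there is $C=C(C_\ell,\lambda,C_0)$ such that every $\theta$-regular
dataset satisfies
\[
r_t(\cD,m)\le\theta^{-1/2}(Cm\theta)^{2^t}
\qquad\text{for all }t\ge1\text{ and }\theta^{-1/2}\le m\le(C\theta)^{-1}.
\]
\item[(b)] Under Assumptions A and B, $\cD$ is $\theta_n$-regular with overwhelming probability,
where $\theta_n=(\log n)/\sqrt n$.
\end{enumerate}
\end{theorem}

Regularity can be checked in $O(n^5)$ operations.\footnote{An exact $\hb$ is not needed. If
$\|X\|\le C_0$, then $O(\log n)$ gradient steps find it to within $n^{-10}$, which changes the tested
quantities by $O(n^{-9})$. Testing with halved thresholds is then sound, and the proof of (b) shows
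that this stricter test also passes.} From now on $m=\lfloor n^\alpha\rfloor$. For $1/4<\alpha<1/2$
and fixed $t$, the verified bound is $\bar r_t\polylog(n)$, where
\[
\bar r_t=n^{1/4}\Big(\frac{m^2}n\Big)^{2^{t-1}} .
\]
Our main result is that this bound cannot be improved.

\begin{theorem}[No better verifier]\label{thm:lower}
Consider the logistic model under Assumption PC. Fix $t\ge1$, $1/4<\alpha<1/2$ and $\delta>0$. Every
verifier for the property $r_t(\cD,m)\le n^{-\delta}\bar r_t$ has power $o(1)$.
\end{theorem}

The obstruction is computational, because for $\delta<\alpha-1/4$ the property does hold.

\begin{theorem}[The true radius is smaller]\label{thm:truth}
Under Assumptions A and B, fix $t\ge1$ and $1/4<\alpha<1/2$. With overwhelming probability,
\[
r_t(\cD,m)\le\Big(\frac m{\sqrt n}\Big)^{2^t-1}\polylog(n)=\frac{n^{1/4}}m\,\bar r_t\,\polylog(n).
\]
\end{theorem}

\begin{remark}
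Take $\alpha$ close to $1/2$ in the last two theorems. Under Assumption PC, it follows that for no
$\delta>0$ can a polynomial-time algorithm output a number in $[r_t,\,n^{1/4-\delta}r_t]$ for all
$(\cD,m)$. Thresholding such a number would give a verifier excluded by Theorem \ref{thm:lower}.
\end{remark}

\begin{theorem}[Verifiable deletion capacity]\label{thm:capacity}
Fix $t\ge2$ and $\epsilon>0$, and let
\[
\alpha_t=\frac12-\frac3{2^{t+2}},\qquad \alpha_t'=\frac12-\frac1{2^{t+1}-2}>\alpha_t .
\]
\begin{enumerate}
\item[(a)] Under Assumptions A and B, if $\alpha<\alpha_t$, then $t$ steps with suitable Laplace
noise are verifiably $(\phi_n,\epsilon)$-PAR with $\phi_n\to0$, and $\GED\to0$ in probability.
\item[(b)] In the logistic model under Assumption PC, let $\alpha>\alpha_t$ and fix $\phi<1$. If $t$
steps are verifiably $(\phi,\epsilon)$-PAR for some sequence of noise laws $\pi$, then $\GED\ge c$
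with probability tending to one.
\item[(c)] Without the word ``verifiably'', (a) holds for all $\alpha<\alpha_t'$.
\end{enumerate}
\end{theorem}

The answers to our two questions are therefore as follows.
\begin{enumerate}
\item[$\mathcal A_1$:] For $1/4<\alpha<1/2$, the best verifiable radius is
$n^{1/4+o(1)}(m^2/n)^{2^{t-1}}$.
\item[$\mathcal A_2$:] The threshold is $m=n^{\alpha_t}$, and the unverified certificate holds
strictly beyond it.
\end{enumerate}

\begin{center}
\begin{tabular}{lccc}
\hline
Exponent of $m$ & $t=2$ & $t=3$ & $t=4$\\
\hline
PAR, sufficient condition of \citet{zou2025} & $1/7$ & $3/13$ & $7/25$\\
Verifiable PAR, exact threshold $\alpha_t$ & $5/16$ & $13/32$ & $29/64$\\
PAR, sufficient condition $\alpha_t'$ & $1/3$ & $3/7$ & $7/15$\\
\hline
\end{tabular}
\end{center}

The gap persists under the Gaussian certificate of \citet{pandey2025}. With noise
$\cN(0,(r/\epsilon)^2I)$, that certificate holds on a dataset exactly when $r_t(\cD,m)\le r$.

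\begin{corollary}\label{cor:gauss}
In the logistic model under Assumption PC, $t\ge1$ steps with such noise can have vanishing GED and
a Gaussian certificate verifiable with power tending to one if $\alpha<1/2-2^{-t-2}$, and cannot if
$\alpha>1/2-2^{-t-2}$. For one step the threshold is $n^{3/8}$, whereas without verification one
step works for every $\alpha<1/2$.
\end{corollary}

\subsection{Why the factor \texorpdfstring{$n^{1/4}$}{n\^{}(1/4)} appears}\label{sec:why}

We first argue informally. Deleting $m$ records moves a typical retained fitted value by
$\sqrt{m/n}$. A retained record that is positively correlated with all the deleted gradients moves
by $m/\sqrt n$ instead. Each Newton step squares this displacement, so $k$ such records leave an
error of order $\sqrt k(m/\sqrt n)^{2^t}$. These records and the request form a biclique in a sign
pattern of inner products. A biclique with $k$ just below $\sqrt n$ should be hard to exclude, and
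$k=\sqrt n$ gives $\bar r_t$.

The following construction makes this precise. In the logistic model, let $u_*$ be a unit vector of
which $\beta^*$ is a multiple, and let $\Pi=I-u_*u_*^\top$. For $1/4<\alpha<1/2$, choose
\[
\max(\alpha,1-2\alpha)<\kappa<\tfrac12,\qquad k=\lceil n^\kappa\rceil,\qquad \mu=1/\log n .
\]
Let $J_0$ consist of the first $\lfloor mn/(2k)\rfloor$ indices, and let $J=[n]\setminus J_0$. Note
that $|J_0|=o(n)$.

\begin{definition}[Planted dataset]
Draw a logistic sample $\cD^0=\{(y_i,x_i^0)\}$ and an independent uniformly random $k$-subset $Q$ of
$[n]$. Put $M=Q\cap J_0$, $K=Q\cap J$ and $\nu=\max(C_0,\|X^0_J\|)$. The planted dataset agrees with
$\cD^0$, except that
\[
x_i=x_i^0+\frac{\mu y_i}{\nu\sqrt p}\,\Pi\sum_{j\in K}x_j^0\qquad\text{for }i\in M .
\]
\end{definition}

\begin{proposition}\label{prop:planted}
\leavevmode
\begin{enumerate}
\item[(a)] A randomized polynomial-time map sends $\mathbb G(n)$ to a logistic sample, and sends
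$\mathbb G(n,k)$ to a dataset within total variation $o(1)$ of the planted dataset.
\item[(b)] Fix $t\ge1$. With probability $1-o(1)$ we have $|M|\le m$, and the planted dataset either
fails to be $\theta_n$-regular or satisfies
\[
\|\Pi\Delta_{t,M}\|_2\ge c\sqrt k\Big(\frac m{\sqrt n\log n}\Big)^{2^t}.
\]
\end{enumerate}
\end{proposition}

The proposition does not use Assumption PC. The first alternative in (b) costs us nothing, since a
failed regularity test would itself reveal the clique. We can therefore use the estimates behind
Theorem \ref{thm:upper} to show that successive Newton steps do not cancel the planted error.

The construction is also an attack on the certificate. It moves at most $m$ feature vectors, each by
$o(n^{-1/4})$, and changes no label. Under Assumption PC it cannot be detected efficiently, and for
$\kappa$ near $1/2$ it voids a certificate calibrated by Theorem \ref{thm:truth}.

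\section{Related Work}

\subsection{Summary of the existing results}

\citet{guo2020} and \citet{sekhari2021} certify one Newton step by worst-case bounds. In the
proportional regime, \citet{pandey2025} obtain a Gaussian certificate for one step and
$m=o(n^{1/4}/\polylog(n))$. Corollary \ref{cor:gauss} extends this range and makes it verifiable.
\citet{shang2026} treat sequential deletions and show that their step counts are sharp for
prescribed tolerances. \citet{kuang2026} optimize the noise for continual release in fixed
dimension. \citet{rubinstein2025} determine the worst-case one-step error in logistic regression
when $m,p\ll\sqrt n$. Their rate, formally extended to $p\asymp n$, agrees with Theorem
\ref{thm:truth} at $t=1$.

Other work checks an unlearning procedure after it has run. \citet{zhao2026} bound the error of an
executed update, and \citet{sarmasarkar2026} obtain empirical lower bounds on $\epsilon$.
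\citet{marchant2022} use poisoned data to make certified unlearning slower. We know of no earlier
computational lower bound for calibrating a removal certificate over all requests.

The closest algorithmic problem is robustness auditing, which bounds the change in one regression
coefficient under the worst deletion. \citet{moitra2022} give algorithms and worst-case hardness
for least squares. \citet{rubinstein2024} give efficient bounds that are always valid and are tight
on random data with $p\ll n$. Our notion of a verifier follows the same pattern. The quantity here
is different: it is the nonlinear remainder after $t$ Newton steps, which is zero for least squares.

\subsection{Detailed comparison with \texorpdfstring{\citet{zou2025}}{Zou et al.\ (2025)}}

For $m=o(n^{1/3})$, \citet{zou2025} bound the radius by $(m^3/n)^{2^{t-2}}\polylog(n)$. Their good
event involves a maximum over all requests. Theorem \ref{thm:upper} reaches every $\alpha<1/2$ with
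an event that can be tested. Theorem \ref{thm:truth} proves, for $1/4<\alpha<1/2$, the one-step
bound $m/\sqrt n$ suggested by their simulations. Theorem \ref{thm:capacity}(b) limits any further
improvement: a proof of PAR with vanishing GED beyond $n^{\alpha_t}$ must use a good event that
cannot be recognized in polynomial time.

Our upper bounds need stronger assumptions than theirs, namely a ridge penalty and bounded
derivatives of the loss. Our lower bounds hold in a model that they cover. Theorem \ref{thm:truth}
serves to exhibit the gap, and we do not claim that it is sharp for $t\ge2$. Our test shows what
polynomial time permits, but it costs more than a single retraining.

\subsection{Literature on average-case hardness of certification}

Planted clique has been used to prove hardness of sparse principal component detection
\citep{berthet2013} and of certifying restricted isometry \citep{koiran2014,wang2016}. Restricted
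isometry becomes hard to certify at sparsity $\sqrt n$. Our thresholds lie polynomially below that
level, where pairwise inner products already certify it.

We borrow four devices. The conversion of edges into Gaussian variables is that of \citet{ma2015}
and \citet{brennan2018}. Bounding a moment tensor on sparse vectors through its entries is used by
\citet{diakonikolas2022}. The comparison with a leave-out fit follows \citet{elkaroui2013} and
\citet{rad2020}. Lemma \ref{lem:packing} is the packing argument of \citet{hardt2010}. The view of a
planted distribution as an undetectable attack is in the spirit of \citet{goldwasser2022}.

\begin{thebibliography}{99}
\small
\bibitem[Ball(1997)]{ball1997} K. Ball. An elementary introduction to modern convex geometry. In
\emph{Flavors of Geometry}, 1997.
\bibitem[Berthet and Rigollet(2013)]{berthet2013} Q. Berthet and P. Rigollet. Complexity theoretic
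lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem[Brennan et~al.(2018)]{brennan2018} M. Brennan, G. Bresler and W. Huleihel. Reducibility and
computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Diakonikolas et~al.(2022)]{diakonikolas2022} I. Diakonikolas, D. Kane, S. Karmalkar,
A. Pensia and T. Pittas. Robust sparse mean estimation via sum of squares. \emph{COLT}, 2022.
\bibitem[El~Karoui et~al.(2013)]{elkaroui2013} N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu.
On robust regression with high-dimensional predictors. \emph{PNAS}, 110(36), 2013.
\bibitem[Goldwasser et~al.(2022)]{goldwasser2022} S. Goldwasser, M. Kim, V. Vaikuntanathan and
O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\bibitem[Guo et~al.(2020)]{guo2020} C. Guo, T. Goldstein, A. Hannun and L. van der Maaten. Certified
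data removal from machine learning models. \emph{ICML}, 2020.
\bibitem[Hardt and Talwar(2010)]{hardt2010} M. Hardt and K. Talwar. On the geometry of differential
privacy. \emph{STOC}, 2010.
\bibitem[Koiran and Zouzias(2014)]{koiran2014} P. Koiran and A. Zouzias. Hidden cliques and the
certification of the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, 60(8), 2014.
\bibitem[Kuang and Xia(2026)]{kuang2026} Q. Kuang and Y. Xia. Minimax Gaussian mechanisms for
continual machine unlearning. arXiv:2610.11628, 2026.
\bibitem[Ma and Wu(2015)]{ma2015} Z. Ma and Y. Wu. Computational barriers in minimax submatrix
detection. \emph{Ann. Statist.}, 43(3), 2015.
\bibitem[Marchant et~al.(2022)]{marchant2022} N. Marchant, B. Rubinstein and S. Alfeld. Hard to
forget: poisoning attacks on certified machine unlearning. \emph{AAAI}, 2022.
\bibitem[Moitra and Rohatgi(2022)]{moitra2022} A. Moitra and D. Rohatgi. Provably auditing ordinary
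least squares in low dimensions. arXiv:2205.14284, 2022.
\bibitem[Pandey et~al.(2025)]{pandey2025} A. Pandey, A. Auddy, H. Zou, A. Maleki and S. Kulkarni.
Gaussian certified unlearning in high dimensions: a hypothesis testing approach. arXiv:2510.13094,
2025.
\bibitem[Rahnama~Rad and Maleki(2020)]{rad2020} K. Rahnama Rad and A. Maleki. A scalable estimate of
the out-of-sample prediction error via approximate leave-one-out cross-validation.
\emph{J. R. Stat. Soc. B}, 82(4), 2020.
\bibitem[Rubinstein and Hopkins(2024)]{rubinstein2024} I. Rubinstein and S. Hopkins. Robustness
auditing for linear regression: to singularity and beyond. arXiv:2410.07916, 2024.
\bibitem[Rubinstein and Hopkins(2025)]{rubinstein2025} I. Rubinstein and S. Hopkins. On the accuracy
of Newton step and influence function data attributions. arXiv:2512.12572, 2025.
\bibitem[Sarmasarkar et~al.(2026)]{sarmasarkar2026} S. Sarmasarkar, A. Koloskova and S. Koyejo.
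Auditing of unlearning algorithms. arXiv:2607.05898, 2026.
\bibitem[Sekhari et~al.(2021)]{sekhari2021} A. Sekhari, J. Acharya, G. Kamath and A. T. Suresh.
Remember what you want to forget: algorithms for machine unlearning. \emph{NeurIPS}, 2021.
\bibitem[Shang et~al.(2026)]{shang2026} C. Shang, H. Zou, B. Zhu and A. Maleki. Error accumulation
in second-order sequential machine unlearning. arXiv:2611.03445, 2026.
\bibitem[Wainwright(2019)]{wainwright2019} M. Wainwright. \emph{High-Dimensional Statistics}.
Cambridge University Press, 2019.
\bibitem[Wang et~al.(2016)]{wang2016} T. Wang, Q. Berthet and Y. Plan. Average-case hardness of RIP
certification. \emph{NeurIPS}, 2016.
\bibitem[Zhao et~al.(2026)]{zhao2026} Z. Zhao, X. Wang, X. Chang and Y. He. From mathematical to
executable certificates for machine unlearning. arXiv:2610.02268, 2026.
\bibitem[Zou et~al.(2025)]{zou2025} H. Zou, A. Auddy, Y. Kwon, K. Rahnama Rad and A. Maleki.
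Certified data removal under high-dimensional settings. arXiv:2505.07640, 2025.
\end{thebibliography}

\appendix

\section{Detailed Proofs}

Section \ref{app:rec} rewrites Newton's method in terms of retained fitted values. Section
\ref{app:sound} shows that on a regular dataset this recursion converges quadratically in a mixed
$\ell_\infty$ and $\ell_2$ norm. Only the first step needs \eqref{T2} and \eqref{T3}, which is why
one test serves every $t$. Section \ref{app:null} treats genuine samples, Section \ref{app:planted}
treats planted ones, and Section \ref{app:main} combines the two.

\subsection{The Newton recursion}\label{app:rec}

Suppose that Assumption A holds and $\|X\|\le C_0$. Fix $M$ and let $R=[n]\setminus M$. Every Hessian
of $\LM$ lies between $\lambda I$ and $CI$. Define
\[
\hat G=\nabla^2\LM(\hb),\qquad G_\circ=\nabla^2\LM(\hbm),\qquad
H=X_R\hat G^{-1}X_R^\top,\qquad B=X_RG_\circ^{-1}.
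\]
The matrices $P,N,H,B$ have operator norm at most $C$. The matrices $G_\circ$ and $B$ depend only on
the retained records. Define the following vectors in $\RR^R$:
\[
e=X_R(\hbm-\hb),\qquad z_s=X_R\tb s,\qquad h_s=z_{s+1}-z_s,\qquad \sigma_s=|h_0|+\dots+|h_s| .
\]
Since $\nabla\LM(\hb)=-X_M^\top g_M$ and $\ddot\ell_j$ is Lipschitz,
\begin{equation}\label{eq:basic}
h_0=X_R\hat G^{-1}X_M^\top g_M,\qquad
\|\hbm-\hb\|_2\le C\sqrt{|M|},\qquad
\|\hat G-G_\circ\|\le C\|e\|_\infty .
\end{equation}

Applying $\ell_j$ to coordinate $j$, let
\[
\rho_s=\dot\ell(z_{s+1})-\dot\ell(z_s)-\ddot\ell(z_s)h_s,\qquad \omega_s=\ddot\ell(z_{s+1})-d_R .
\]
The gradient of the penalty is linear, so the Newton equation gives
$\nabla\LM(\tb{s+1})=X_R^\top\rho_s$. The Hessian at $\tb{s+1}$ is
$\hat G+\sum_{j\in R}\omega_{s,j}x_jx_j^\top$. The next Newton equation and Taylor's theorem now give
\begin{equation}\label{eq:rec}
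h_{s+1}=-H(\rho_s+\omega_sh_{s+1}),\qquad
|\rho_s|\le Ch_s^2,\qquad |\rho_s-qh_s^2|\le C\sigma_sh_s^2,\qquad |\omega_s|\le C\sigma_s ,
\end{equation}
where $q$ is restricted to $R$. Both $\|\Delta_{t,M}\|_2$ and $\|\tb{t+1}-\tb t\|_2$ are within
constant factors of $\|\nabla\LM(\tb t)\|_2=\|X_R^\top\rho_{t-1}\|_2$. Hence
\begin{equation}\label{eq:err}
c\|h_t\|_2\le\|\Delta_{t,M}\|_2\le C\|h_{t-1}\|_4^2\qquad(t\ge1).
\end{equation}

\begin{lemma}\label{lem:lin}
Let $u^\circ=BX_M^\top g_M$. If $\|u^\circ\|_4$ is below a small constant, then
$\|e-u^\circ\|_2\le C\|u^\circ\|_4^2$ and $\|h_0\|_4\le C\|u^\circ\|_4$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $\beta(s)$ solve $\nabla\LM(\beta(s))=-sX_M^\top g_M$. By strong convexity this
is a continuous path from $\hbm$ to $\hb$. Put $e(s)=X_R(\hbm-\beta(s))$. Expanding the gradient at
$\hbm$ and multiplying by $B$ gives
\[
\|e(s)-su^\circ\|_2\le C\|e(s)\|_4^2 .
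\]
In particular $\|e(s)\|_4\le\|u^\circ\|_4+C\|e(s)\|_4^2$. Since $e(0)=0$ and $\|u^\circ\|_4$ is
small, continuity forces $\|e(s)\|_4\le2\|u^\circ\|_4$ on $[0,1]$. Taking $s=1$ proves the first
claim. Expanding $\nabla\LM(\hbm)=0$ at $\hb$ gives $\|e-h_0\|_2\le C\|e\|_4^2$, which proves the
second.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}(a)}\label{app:sound}

In this section the dataset is $\theta$-regular and $|M|\le m$. We write $a=m\theta$ and assume that
$m^2\theta\ge1$ and that $a$ is below a small constant. Constants depend only on $C_\ell$, $\lambda$
and $C_0$. Vectors in $\RR^R$ are extended by zero when necessary. Define
\[
\|v\|_*=\max\big(\|v\|_\infty,\sqrt\theta\,\|v\|_2\big).
\]

\begin{lemma}\label{lem:wood}
We have $h_0=N_{RM}\eta$ for some $\eta\in\RR^M$ with $\|\eta\|_\infty\le C$. Moreover,
$|H_{jl}|\le2\theta$ for $j\ne l$, and $\|Hv\|_\infty\le2\|Pv\|_\infty$ for all $v\in\RR^R$. Finally,
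\begin{equation}\label{eq:alg}
|w|\le|v||v'|\quad\text{implies}\quad\|Hw\|_*\le C\|v\|_*\|v'\|_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $D_M$ be the diagonal matrix with entries $d_i$, $i\in M$. By the Sherman--Morrison formula, the
diagonal entries of $I-D_MP_{MM}$ are
\[
1-d_iP_{ii}=\big(1+d_ix_i^\top(G-d_ix_ix_i^\top)^{-1}x_i\big)^{-1}\ge c .
\]
By \eqref{T1}, its off-diagonal absolute row sums are at most $Ca$. It is therefore diagonally
dominant, and $W=(I-D_MP_{MM})^{-1}$ has absolute row sums at most $C$. The Woodbury identity for
$\hat G=G-X_M^\top D_MX_M$ gives
\[
\hat G^{-1}X_M^\top=G^{-1}X_M^\top W,\qquad H=P_{RR}+N_{RM}WD_MN_{MR}.
\]
The first identity and \eqref{eq:basic} give $h_0=N_{RM}\eta$ with $\eta=Wg_M$. In the second,
$N_{RM}WD_M$ has absolute row sums at most $Ca\le1$, and $N_{MR}v=(Pv)_M$. This proves the two bounds
on $H$. For \eqref{eq:alg}, use
\[
\|Hw\|_\infty\le C\|v\|_\infty\|v'\|_\infty+2\theta\|v\|_2\|v'\|_2,\qquad
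\|Hw\|_2\le C\|v\|_\infty\|v'\|_2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:first}
We have $\|h_0\|_\infty\le Ca$, $\|h_0\|_*\le C\sqrt a$, $\sqrt\theta\|h_0\|_4^2\le Ca^2$ and
$\|H\rho_0\|_*\le Ca^2$.
\end{lemma}

\begin{proof}
Let $u=N_{[n]M}\eta\in\RR^n$, so that $h_0=u_R$. Then $\|u\|_\infty\le Ca$ and
$\|u\|_2\le C\sqrt m$, which gives the first two bounds.

Expand $\sum_ju_j^4$ over quadruples in $M^4$. Condition \eqref{T3} applies to every quadruple in
which some index occurs exactly once. There are at most $3m^2$ others, and each contributes at most
$C\sum_jN_{ji}^2N_{ji'}^2\le C\theta^2$. Since $m^2\theta\ge1$,
\[
\|u\|_4^4\le C(m^4\theta^3+m^2\theta^2)\le Ca^4/\theta .
\]
This is the third bound.

Entry $l$ of $N(qu^2)$ is $\sum_{i,i'\in M}\eta_i\eta_{i'}\sum_jq_jN_{jl}N_{ji}N_{ji'}$. Condition
\eqref{T2} applies unless $l=i=i'$, and in that case the inner sum is $O(\theta)$. As
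$\theta\le a^2$, we get $\|N(qu^2)\|_\infty\le Ca^2$. In
\[
P(qh_0^2)=(\diag P)(qh_0^2)+N(qu^2)-N(qu^2\one_M),
\]
the first term has entries $O(a^2)$ and the last has entries $O(m\theta a^2)$. Lemma \ref{lem:wood}
and the third bound now give $\|H(qh_0^2)\|_*\le Ca^2$. Finally $|\rho_0-qh_0^2|\le Cah_0^2$, so
\eqref{eq:alg} gives $\|H(\rho_0-qh_0^2)\|_*\le Ca\|h_0\|_*^2\le Ca^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
By \eqref{eq:rec} and \eqref{eq:alg}, there is a constant $C_1$ with
\[
\|h_{s+1}\|_*\le\|H\rho_s\|_*+C_1\|\sigma_s\|_*\|h_{s+1}\|_* .
\]
As long as $\|\sigma_s\|_*\le1/(2C_1)$, this gives $\|h_{s+1}\|_*\le2\|H\rho_s\|_*$. For a constant
$C_2\ge1$, the right side is at most $C_2a^2$ when $s=0$, by Lemma \ref{lem:first}. It is at most
$C_2\|h_s\|_*^2$ when $s\ge1$, by \eqref{eq:alg}. By induction, $C_2\|h_s\|_*\le(C_2a)^{2^s}$ for
all $s\ge1$. The condition on $\sigma_s$ is maintained because
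$C\sqrt a+\sum_{s\ge1}(C_2a)^{2^s}\le1/(2C_1)$ for small $a$.

Now apply \eqref{eq:err}. For $t=1$ use Lemma \ref{lem:first}. For $t\ge2$ use
\[
\|h_{t-1}\|_4^2\le\|h_{t-1}\|_\infty\|h_{t-1}\|_2\le\theta^{-1/2}\|h_{t-1}\|_*^2
\le\theta^{-1/2}(C_2a)^{2^t}.\qedhere
\]
\end{proof}

The iterates thus converge to $\hbm$, so $e=\sum_sh_s$. We record for later use that
\begin{equation}\label{eq:sup}
\|h_s\|_\infty\le(Ca)^{2^s},\qquad\|\sigma_s\|_\infty\le Ca,\qquad\|e\|_\infty\le Ca\qquad(s\ge0).
\end{equation}

\subsection{Proofs of Theorem \ref{thm:upper}(b) and Theorem \ref{thm:truth}}\label{app:null}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Fix $D$, on which constants may now depend, and let $\tau=\sqrt{(\log n)/n}$. If $w$ is a function of
the records other than $i$, then by the Gaussian tail bound
\begin{equation}\label{eq:fresh}
|w^\top x_i|\le C\tau\|w\|_2
\end{equation}
except with probability $n^{-D-5}$. We use \eqref{eq:fresh} for $O(n^5)$ pairs $(w,i)$. Assume that
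all these instances hold, and that $\|X\|\le C_0$ (Lemma \ref{lem:standard}).

\emph{Step 1: comparison with a leave-out fit.}
Let $1\le|M|\le4$ and put $v_i=Bx_i$ for $i\in M$. By \eqref{eq:fresh}, for distinct $i,i'\in M$,
\[
\|v_i\|_\infty\le C\tau,\qquad\|v_i\|_2\le C,\qquad|x_{i'}^\top G_\circ^{-1}x_i|\le C\tau .
\]
Hence $\|u^\circ\|_\infty\le C\tau$ and $\|u^\circ\|_4^2\le C\tau$. Lemma \ref{lem:lin} gives
$\|e\|_\infty\le C\tau$, so $\|\hat G-G_\circ\|\le C\tau$. Likewise $\|q_R-q^\circ\|_\infty\le C\tau$,
where $q^\circ_j=\frac12\dddot\ell_j(x_j^\top\hbm)$.

Let $\chi_i=(1+d_ix_i^\top G_\circ^{-1}x_i)^{-1}\in(0,1]$. Since
$G=\hat G+\sum_{i'\in M}d_{i'}x_{i'}x_{i'}^\top$,
\[
GG_\circ^{-1}x_i=\chi_i^{-1}x_i+(\hat G-G_\circ)G_\circ^{-1}x_i
+\sum_{i'\in M\setminus\{i\}}d_{i'}(x_{i'}^\top G_\circ^{-1}x_i)x_{i'} .
\]
The last two terms have norm $O(\tau)$. Multiplying by $\chi_iX_RG^{-1}$ gives
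\begin{equation}\label{eq:col}
\|N_{Ri}-\chi_iv_i\|_2\le C\tau .
\end{equation}
Taking $M=\{i\}$ shows that all entries of $N$ are $O(\tau)$.

\emph{Step 2: the sums in \eqref{T2} and \eqref{T3}.}
Let $l\in\{3,4\}$, let $i_1$ occur exactly once in $(i_1,\dots,i_l)$, and take
$M=\{i_1,\dots,i_l\}$. The terms with $j\in M$ contribute $O(\tau^l)$. Each $N_{Ri}$ and each $v_i$
has $\ell_\infty$ norm $O(\tau)$ and $\ell_2$ norm $O(1)$. A product of $l-1$ of them therefore has
$\ell_2$ norm $O(\tau^{l-2})$. By \eqref{eq:col} and the Cauchy--Schwarz inequality, replacing the
factors $N_{Ri}$ by $\chi_iv_i$ one at a time changes the sum by $O(\tau^{l-1})$. When $l=3$,
replacing $q$ by $q^\circ$ changes it by at most $C\tau\|v_{i_1}v_{i_2}v_{i_3}\|_1=O(\tau^2)$.

Up to a factor in $(0,1]$, what remains is $w^\top x_{i_1}$, where
\[
w=B^\top(q^\circ v_{i_2}v_{i_3})\quad(l=3),\qquad w=B^\top(v_{i_2}v_{i_3}v_{i_4})\quad(l=4).
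\]
This vector does not depend on record $i_1$ and has norm $O(\tau^{l-2})$. By \eqref{eq:fresh}, the
whole sum is $O(\tau^{l-1})$. Since $\tau=o(\theta_n)$, all three conditions hold for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:truth}]
Assume that $\cD$ is $\theta_n$-regular and that the conclusion of Lemma \ref{lem:l4} holds. Let
$a=m\theta_n\to0$. For every $|M|\le m$ we have $\|u^\circ\|_4\le Cn^{-1/4}\sqrt m\le C\sqrt a$, so
Lemma \ref{lem:lin} gives $\|h_0\|_4^2\le Ca$. By \eqref{eq:err} and \eqref{eq:sup},
\[
\|h_s\|_4^2\le\|h_s\|_\infty\|h_s\|_2\le C(Ca)^{2^s}\|h_{s-1}\|_4^2\qquad(s\ge1).
\]
Thus $\|h_{t-1}\|_4^2=O(a^{2^t-1})$ for fixed $t$, and \eqref{eq:err} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:planted}}\label{app:planted}

\subsubsection{The reduction}

Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\cN(\mu,1)$ conditioned on
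$|z-\mu|\le\frac12\log n$. On that interval $\varphi(z-\mu)/\varphi(z)\le e^{1/2+\mu^2/2}$, so
$f_1\le2\varphi$ for large $n$. Hence $f_0=2\varphi-f_1$ is a density. The total variation distance
between $f_1$ and $\cN(\mu,1)$ is at most $2e^{-(\log n)^2/8}$.

Given a graph with adjacency matrix $A$, draw a logistic sample. Keep all its labels, the matrix
$X_J$, and the numbers $u_*^\top x_i$ for $i\in J_0$. Let $F=\Pi X_J^\top/\max(C_0,\|X_J\|)$, so that
$FF^\top\preceq\Pi$. For $i\in J_0$ and $j\in J$, draw independent variables $Z_{ij}\sim f_{A_{ij}}$
and $\xi_i\sim\cN(0,\Pi-FF^\top)$. With $Z_i=(Z_{ij})_{j\in J}$, redefine
\[
\Pi x_i=\frac{y_i}{\sqrt p}\,(FZ_i+\xi_i)\qquad(i\in J_0).
\]

Under $\mathbb G(n)$ the $Z_{ij}$ are i.i.d.\ standard normal. Given the kept quantities, the new
vectors $\Pi x_i$ are then i.i.d.\ $\cN(0,\Pi/p)$. This is also their conditional law in the logistic
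model, because $y_i$ depends on $x_i$ only through $u_*^\top x_i$. The output is therefore exactly a
logistic sample.

Under $\mathbb G(n,k)$, condition on the clique $Q$. The $Z_{ij}$ are independent, with density $f_1$
on $M\times K$ and $\varphi$ elsewhere. Replace $f_1$ by $\cN(\mu,1)$, at a total variation cost of
at most $2n^2e^{-(\log n)^2/8}=o(1)$. Then $Z$ is a standard normal array plus
$\mu\one_M\one_K^\top$. The output is a logistic sample, independent of $Q$, with
$\mu y_iF\one_K/\sqrt p$ added to $x_i$ for $i\in M$. This is the planted dataset, which proves (a).
\qed

\subsubsection{The Newton error on the planted request}

Constants may now depend on $t$, $\alpha$ and $\kappa$. Let $a=m\theta_n$. We write $U\ll V$ if
$U\le n^{-c}V$ for some $c>0$ and all large $n$. The choice of $\kappa$ gives
\begin{equation}\label{eq:scales}
a\ll1,\qquad k\theta_n\ll1,\qquad m\ll k,\qquad\sqrt a\ll k^{1/4}a .
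\end{equation}
The retained records, and hence $\hbm$ and $B$, are the same for the planted dataset and for $\cD^0$.

\emph{Step 1: typical events.} With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(E1)] $m/4\le|M|\le m$, $k/2\le|K|\le k$, $\|X^0\|\le C_0$ and $\min_j\|x_j^0\|_2\ge1/2$.
\item[(E2)] $\|B(X_M^0)^\top\eta\|_4\le Cn^{-1/4}\|\eta\|_2$ for all $\eta\in\RR^M$.
\item[(E3)] $|u_*^\top X_R^\top\one_K|\le1$ and $\|X_Ku_*\|_2\le n^{-1/4}$.
\item[(E4)] $\|X_M\hbm\|_2\le C\sqrt m$.
\item[(E5)] At least $ck$ indices $j\in K$ satisfy $c\le y_jx_j^\top\hbm\le1/c$.
\end{enumerate}
The size of $M$ is hypergeometric with mean $(1+o(1))m/2$. Chebyshev's inequality and Lemma
\ref{lem:standard} give (E1). Lemma \ref{lem:l4}, applied to $\cD^0$, gives (E2). Both quantities in
(E3) have second moment at most $k/p=o(n^{-1/2})$.

For the remaining two events, note that $\|\hbm\|_2$ is within constant factors of
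$\|\nabla\LM(0)\|_2=\frac12\|\sum_{j\in R}y_jx_j\|_2$. The sum has norm at most $C_0\sqrt n$, and its
image under $\Pi$ has law $\cN(0,|R|\Pi/p)$ given $M$. So $c\sqrt n\le\|\hbm\|_2\le C\sqrt n$ with
probability $1-o(1)$. Also, given $(\cD^0,M)$, the set $K$ is a uniform subset of $J$ of size
$k-|M|$.

Given $M$ and the retained records, $X_M^0\hbm$ has i.i.d.\ centered Gaussian entries of bounded
variance. Planting changes each entry by at most $Cn^{-1/2}\sum_{j\in K}|x_j^\top\Pi\hbm|$. The mean
of this quantity over $K$ is at most
\[
Cn^{-1/2}\,\frac kn\,\|X_J\Pi\hbm\|_1\le\frac{Ck}{\sqrt n}=o(1).
\]
This proves (E4).

Stationarity of $\hbm$ gives $\lambda\|\hbm\|_2^2=\sum_{j\in R}\psi(y_jx_j^\top\hbm)$, where
$\psi(z)=z/(1+e^z)$. We have $\psi\le1$ everywhere and $\psi\le c$ outside $[c,1/c]$. The left side
is of order $n$. For small $c$, a constant fraction of the margins $y_jx_j^\top\hbm$ must therefore
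lie in $[c,1/c]$. The same holds within $J$, as $|J_0|=o(n)$. Chebyshev's inequality for the random
subset $K$ gives (E5).

For the rest of the proof, assume (E1)--(E5) and that the planted dataset is $\theta_n$-regular. All
results of Section \ref{app:sound} then apply to it.

\emph{Step 2: the first Newton step.}
By (E4) and \eqref{eq:basic}, $\|\hat z_M\|_2\le C\sqrt m$. At least half of the $i\in M$ thus have
$|\hat z_i|\le C$. For the logistic loss, $y_ig_i=-1/(1+e^{y_i\hat z_i})$ is negative for every $i$.
Therefore
\begin{equation}\label{eq:zeta}
\zeta:=\frac\mu{C_0\sqrt p}\sum_{i\in M}y_ig_i\qquad\text{satisfies}\qquad
\frac{ca}{(\log n)^2}=\frac{cm}{\sqrt n\log n}\le|\zeta|\le Ca .
\end{equation}
By construction, $X_M^\top g_M=(X_M^0)^\top g_M+\zeta\Pi X_R^\top\one_K$. Substituting in
\eqref{eq:basic} gives
\begin{equation}\label{eq:h0}
h_0=\zeta H\one_K+B(X_M^0)^\top g_M+w,
\end{equation}
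where
\[
w=X_R(\hat G^{-1}-G_\circ^{-1})(X_M^0)^\top g_M-\zeta\,(u_*^\top X_R^\top\one_K)\,X_R\hat G^{-1}u_* .
\]
By \eqref{eq:basic}, \eqref{eq:sup} and (E3), we have $\|w\|_2\le Ca\sqrt m\ll\sqrt k\,a$. By (E2) and
\eqref{eq:scales}, the middle term of \eqref{eq:h0} has $\ell_4$ norm at most
$C\sqrt a\ll k^{1/4}a$.

\emph{Step 3: later steps square the planted coordinates.}
Define vectors supported on $K$ by
\[
\bar h_0=\zeta(\diag H)\one_K,\qquad\bar h_{s+1}=-(\diag H)(q\bar h_s^2).
\]
They satisfy $\|\bar h_s\|_\infty\le Ca^{2^s}$ for $s\le t$. We claim that
\begin{equation}\label{eq:track}
\|h_s-\bar h_s\|_4\ll k^{1/4}a^{2^s}\qquad(0\le s\le t).
\end{equation}
We use two facts, valid for any scale $\Lambda>0$.
\begin{enumerate}
\item[(F1)] If $v$ is supported on $K$ and $\|v\|_\infty\le C\Lambda$, then
$\|(H-\diag H)v\|_4\ll k^{1/4}\Lambda$. Indeed, this vector has $\ell_2$ norm at most
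$C\sqrt k\Lambda$, and $\ell_\infty$ norm at most $Ck\theta_n\Lambda\ll\Lambda$ by Lemma
\ref{lem:wood}.
\item[(F2)] Let $v=v'+v''$ with $\|v\|_\infty\le C\Lambda$, $\|v'\|_4\ll k^{1/4}\Lambda$ and
$\|v''\|_2\ll\sqrt k\Lambda$. Then $\|v\|_4\ll k^{1/4}\Lambda$. Indeed, in each coordinate
$|v|\le2|v'|$ or $|v|\le2|v''|$, so $v^4\le16(v')^4+4\|v\|_\infty^2(v'')^2$.
\end{enumerate}
We apply (F2) to $v=h_s-\bar h_s$, for which \eqref{eq:sup} supplies the $\ell_\infty$ bound. The
case $s=0$ of \eqref{eq:track} follows from \eqref{eq:h0}, (F1) and (F2).

Suppose that \eqref{eq:track} holds for some $s<t$, and let $\Lambda=a^{2^{s+1}}$. Then
$\|h_s\|_4^2\le C\sqrt k\Lambda$ and
\[
\|h_s^2-\bar h_s^2\|_2\le\|h_s-\bar h_s\|_4\|h_s+\bar h_s\|_4\ll\sqrt k\Lambda .
\]
By \eqref{eq:err}, $\|h_{s+1}\|_2\le C\sqrt k\Lambda$. Since $\|\sigma_s\|_\infty\le Ca\ll1$, both
$\rho_s-qh_s^2$ and $\omega_sh_{s+1}$ have $\ell_2$ norm $\ll\sqrt k\Lambda$. The recursion
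\eqref{eq:rec} therefore gives
\[
\|h_{s+1}+H(q\bar h_s^2)\|_2\ll\sqrt k\Lambda .
\]
Applying (F1) to $q\bar h_s^2$, and then (F2), proves \eqref{eq:track} for $s+1$.

\emph{Step 4: the size of the error.}
By (E1), $H_{jj}\ge\|x_j\|_2^2/\|\hat G\|\ge c$ for all $j\in R$. The third derivative of the logistic
loss vanishes only at zero, and $\|e\|_\infty\to0$. So $|q_j|\ge c$ for the indices in (E5), and
$\|\bar h_t\|_2\ge c\sqrt k|\zeta|^{2^t}$. By H\"older's inequality and \eqref{eq:track},
$\|(h_t-\bar h_t)_K\|_2\ll\sqrt k\,a^{2^t}$. In view of \eqref{eq:zeta},
\[
\|(h_t)_K\|_2\ge c\sqrt k|\zeta|^{2^t}.
\]
Finally, $h_t=X_R(\Delta_{t,M}-\Delta_{t+1,M})$, so
\[
X_K\Pi\Delta_{t,M}=(h_t)_K+X_K\Delta_{t+1,M}-(u_*^\top\Delta_{t,M})X_Ku_* .
\]
By \eqref{eq:err} and \eqref{eq:track}, $\|\Delta_{s,M}\|_2\le C\sqrt k\,a^{2^s}$ for $s=t$ and
$s=t+1$. Together with (E3), this shows that the last two terms have norm $\ll\sqrt k\,a^{2^t}$.
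Hence $C_0\|\Pi\Delta_{t,M}\|_2\ge c\sqrt k|\zeta|^{2^t}$, and \eqref{eq:zeta} gives (b). \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:capacity} and Corollary
\ref{cor:gauss}}\label{app:main}

Given a verifier $V$, consider the following algorithm on graphs. It runs the reduction, and accepts
if the resulting dataset passes the regularity test and is accepted by $V$. By Theorem
\ref{thm:upper}(b), it accepts $\mathbb G(n)$ with probability at least $\mathrm{power}(V)-o(1)$.
Assumption PC and Proposition \ref{prop:planted}(a) then give
\begin{equation}\label{eq:transfer}
\PP(\text{the planted dataset is $\theta_n$-regular and $V$ accepts it})\ge\mathrm{power}(V)-o(1).
\end{equation}
Given $\delta>0$, choose $\kappa>1/2-2\delta$. The lower bound in Proposition \ref{prop:planted}(b)
then exceeds $n^{-\delta}\bar r_t$ for large $n$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
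Outside an event of probability $o(1)$, a regular planted dataset has
$r_t(\cD,m)>n^{-\delta}\bar r_t$. The verifier accepts such a dataset with probability at most $1/n$.
The left side of \eqref{eq:transfer} is thus $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
For (a) and (c) we may increase $\alpha$, so assume that $\alpha>1/4$. Since the loss is Lipschitz,
\begin{equation}\label{eq:ged}
\GED\le Cp^{-1/2}\big(r_t(\cD,m)+\EE\|b\|_2\big).
\end{equation}
Laplace noise with parameter $r$ has $\EE\|b\|_2=pr/\epsilon$. It therefore suffices to have
$r_t(\cD,m)\le r$ and $\sqrt n\,r\to0$. For (a), let $r$ be the bound in Theorem \ref{thm:upper} and
use the regularity test as the verifier. The exponent of $n$ in $\sqrt n\,\bar r_t$ is
$3/4-(1-2\alpha)2^{t-1}$, which is negative exactly when $\alpha<\alpha_t$. For (c), let $r$ be the
bound in Theorem \ref{thm:truth}. The exponent is then $1/2-(1/2-\alpha)(2^t-1)$, which is negative
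exactly when $\alpha<\alpha_t'$.

For (b), a dataset that is safe for $m$ is safe for every smaller value. We may thus assume that
$\alpha_t<\alpha<1/2$, and in particular $\alpha>1/4$. Choose $\delta>0$ so that
$r=n^{-\delta}\bar r_t$ satisfies $\sqrt n\,r\to\infty$. Apply \eqref{eq:transfer} to the verifier
for safety. Together with Proposition \ref{prop:planted}(b), it shows that the planted request
satisfies
\[
\PP\big(\Delta_{t,M}\in\cE_\pi,\ \|\Pi\Delta_{t,M}\|_2\ge r\big)\ge1-\phi-o(1).
\]
Let $U$ be an orthogonal matrix that fixes $u_*$. Applying $U$ to all feature vectors preserves the
joint law of $M$ and the planted dataset, and maps $\Delta_{t,M}$ to $U\Delta_{t,M}$. Lemma
\ref{lem:packing} now gives $\|b\|_2\ge cpr$ with probability tending to one. Hence
$\|b\|_2/\sqrt p\to\infty$ in probability, and Lemma \ref{lem:ged} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
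As above, assume that $1/4<\alpha<1/2$. The exponent of $n$ in $\bar r_t$ changes sign at
$\alpha=1/2-2^{-t-2}$. For Gaussian noise, \eqref{eq:ged} gives $\GED\le Cr$ whenever
$r_t(\cD,m)\le r$. The positive claims thus follow from Theorems \ref{thm:upper} and
\ref{thm:truth}. Above the threshold, Theorem \ref{thm:lower} forces $r\to\infty$, and Lemma
\ref{lem:ged} applies.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:l4}
Under Assumptions A and B, the following holds with overwhelming probability. For all $M$ with
$|M|\le\sqrt n/\log n$ and all $\eta\in\RR^M$, the matrix $B$ associated with $M$ satisfies
$\|BX_M^\top\eta\|_4\le Cn^{-1/4}\|\eta\|_2$.
\end{lemma}

\begin{proof}
Fix $M$ and a unit vector $\eta$. Condition on retained records with $\|X_R\|\le C_0$. Then
$BX_M^\top\eta$ is a centered Gaussian vector with covariance at most $(C/n)I$, so its expected
$\ell_4$ norm is at most $Cn^{-1/4}$. The $\ell_4$ norm is $1$-Lipschitz in the Euclidean norm. By
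Gaussian concentration, it exceeds $C'n^{-1/4}$ with probability at most $e^{-3\sqrt n}$ if $C'$ is
large enough.

Take a $1/2$-net of the unit sphere of $\RR^M$ with at most $5^{|M|}$ points. The supremum over the
sphere is at most twice the maximum over the net. For large $n$ there are at most
$(5n+5)^{\sqrt n/\log n}\le e^{2\sqrt n}$ pairs of a set and a net point. A union bound and Lemma
\ref{lem:standard}(i) finish the proof.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $\Delta$ be a random vector whose law is invariant under orthogonal maps fixing $u_*$. Suppose
that $\PP(\Delta\in\cE_\pi,\ \|\Pi\Delta\|_2\ge r)\ge c_0>0$ for some $r>0$. With
$s=\lfloor p/(16\epsilon)\rfloor$,
\[
\pi\{b:\|b\|_2<sr/2\}\le c_0^{-1}e^{-(p-2)/16}.
\]
\end{lemma}

\begin{proof}
By invariance, $\cE_\pi$ has uniform measure at least $c_0$ in some orbit that is a sphere of radius
$r'\ge r$ in a hyperplane orthogonal to $u_*$. Choose a maximal family $v_1,\dots,v_L$ of points of
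$\cE_\pi$ on this sphere with pairwise distances at least $r'$. The caps of angular radius
$60^\circ$ around them cover the part of $\cE_\pi$ on the sphere. By Lemma \ref{lem:standard}(iii),
$L\ge c_0e^{(p-1)/8}$.

Let $T=\{b:\|b\|_2<sr/2\}$. The sets $T+sv_l$ are disjoint. Applying the definition of $\cE_\pi$ a
total of $s$ times gives $\pi(T+sv_l)\ge e^{-s\epsilon}\pi(T)$. Hence $\pi(T)\le e^{p/16}/L$.
\end{proof}

\begin{lemma}\label{lem:ged}
In the logistic model, if $\|b\|_2/\sqrt p\to\infty$ in probability, then $\GED\ge c$ with
probability tending to one.
\end{lemma}

\begin{proof}
For $M=\emptyset$ the release is $\hb+b$. If $\|X\|\le C_0$, then $\|\hb\|_2\le C\sqrt p$. So
$|x_0^\top\hb|\le C$ with conditional probability at least $1/2$, and on that event the loss at $\hb$
lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Since $|x_0^\top b|\to\infty$ in probability,
the loss at $\hb+b$ lies outside $[c_1/2,2c_2]$ with conditional probability $1-o(1)$. Thus
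$\GED\ge c_1/4-o(1)$.
\end{proof}

\subsection{Adopted lemmas}

Parts (i) and (ii) below are in \citet[Chapters 6 and 2]{wainwright2019}, and part (iii) is in
\citet[Lemma 2.2]{ball1997}.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(i)] An $n\times p$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt p+s$ with
probability at least $1-e^{-s^2/2}$. In particular, under Assumption B,
$\PP(\|X\|>C_0)\le e^{-p/2}$ for large $n$.
\item[(ii)] If $f$ is $L$-Lipschitz and $\xi$ is a standard Gaussian vector, then
$\PP(f(\xi)\ge\EE f(\xi)+s)\le e^{-s^2/(2L^2)}$ for all $s\ge0$.
\item[(iii)] If $v$ is uniform on the unit sphere of $\RR^d$ and $0\le s<1$, then
$\PP(v_1\ge s)\le e^{-ds^2/2}$.
\end{enumerate}
\end{lemma}

\end{document}
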